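# Analyzing the gap between the approximation measure and the spectrum of Gaussian dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation measure $\delta$ of a kernel dictionary is the least distance from an atom to the span of the other atoms. It has been proposed as a certificate that the Gram matrix is well conditioned. We determine how much it certifies for the Gaussian kernel. Using algebraic curves over finite fields, we construct dictionaries of $m$ atoms in dimension $O(\ln m)$ with $\delta^2\ge 1-m^{-c}$ and smallest eigenvalue at most $m^{-c}$, where $c>0$ is absolute. We then prove that, for $m$ atoms in dimension $d$ and a threshold $\delta\le1/2$, the worst ratio of the squared measure to the smallest eigenvalue has a logarithm of exact order $\min\{\ln m,\ d\ln(2+d^{-1}\ln(1/\delta))\}$. Finally, we show that $\sqrt2$ is the exact factor by which the bandwidth must be reduced to obtain an eigenvalue bound independent of $m$ and $d$.

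## I. Introduction

Online learning with kernels keeps its model tractable by retaining only some of the samples. The retained kernel functions, called atoms, form a dictionary. The smallest eigenvalue $\lambda_{\min}$ of its Gram matrix governs the stability of the model's coefficients. It is therefore useful to know what a sparsity measure guarantees about this eigenvalue.

Honeine [1] studied this question for the distance, approximation, coherence and Babel measures. The approximation measure $\delta$, associated with the criterion of [2], [3], has a special place in that study. For unit-norm atoms, [1, Theorem 3] states that all eigenvalues lie in $[\delta^2,\,2-\delta^2]$, whatever the number $m$ of atoms. A bound on the condition number and a quasi-isometry between the dual and feature spaces are deduced from it. This statement fails already for two atoms (cf. Section II-B), but only by a factor smaller than two. The substantial question is whether some corrected bound survives for the Gaussian kernel, at least when $\delta$ is close to one.

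Several results bear on this question. For any unit-norm kernel one has $\delta^2/m\le\lambda_{\min}\le\delta^2$, the second inequality being Schaback's uncertainty relation [4]. For complete Pick kernels, Chalmoukis, Dayan and Hartz [5] proved that an infinite dictionary with a positive approximation measure has a Gram matrix that is bounded below. The lower bound of [1] is thus qualitatively right for that class. For the Gaussian kernel in $\mathbb R^d$, the standard lower bounds use the separation of the samples, and are of order $e^{-O(d^2)}$ at a fixed separation; see [6] and [7, Remark 6]. Ill-conditioning results, such as those of Karvonen and Oates [8], are derived from a small conditional variance, and so do not separate $\lambda_{\min}$ from $\delta^2$. We know of no earlier work that determines the worst gap between these two quantities for the Gaussian kernel.

This paper determines that gap, up to a constant in the exponent. We first construct dictionaries whose approximation measure tends to one while their Gram matrices become singular, both at a polynomial rate (cf. Section III). We then derive matching bounds in terms of the size, the dimension and the threshold (cf. Section IV). Lastly, we identify the change of bandwidth that restores a uniform lower bound (cf. Section V). Table I gives an overview.

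| Setting | Stated in [1] | Worst case, Gaussian kernel | Section |
|---|---|---|---|
| $\lambda_{\min}$, fixed $\delta<1$, $m\to\infty$ | $\ge\delta^2$ | $m^{-\Theta(1)}$ | III-C |
| $\lambda_{\min}$, fixed $\delta<1$, $d\to\infty$ | $\ge\delta^2$ | $e^{-\Theta(d)}$ | III-C, IV-A |
| $\delta^2/\lambda_{\min}$, fixed $d$, $\delta\to0$ | $\le1$ | $\Theta(\ln^d(1/\delta))$ | IV |
| $\lambda_{\min}$, bandwidth divided by less than $\sqrt2$ | not treated | infimum $0$ | V |
| $\lambda_{\min}$, bandwidth divided by $\sqrt2$ | not treated | $\Theta(\delta^4)$ | V |

*Table I. Overview of the results. Parameters not mentioned in a row are unrestricted.*

## II. Gaussian dictionaries and the approximation measure

### A. The approximation measure

After rescaling the samples, the Gaussian kernel is $\kappa(x,y)=\exp(-\|x-y\|^2/2)$. Distinct samples $x_1,\dots,x_m\in\mathbb R^d$ define a dictionary $\mathcal D$, whose Gram matrix $K=[\kappa(x_i,x_j)]$ is positive definite. Its approximation measure is
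$$\delta(\mathcal D)=\min_i\ \min_{\xi}\Big\|\kappa(x_i,\cdot)-\sum_{j\ne i}\xi_j\,\kappa(x_j,\cdot)\Big\|_{\mathbb H},$$
where $\mathbb H$ is the feature space. The dictionary is *$\delta$-approximate* if $\delta(\mathcal D)\ge\delta$. This property passes to subdictionaries. It also implies that the online approximation criterion with threshold $\delta$ accepts every atom, in any order of arrival.

The Schur complement formula gives $\delta(\mathcal D)^{-2}=\max_i(K^{-1})_{ii}$. By homogeneity, $\delta(\mathcal D)^2$ is also the largest constant such that
$$a^\top Ka\ \ge\ \delta(\mathcal D)^2\max_j a_j^2\qquad\text{for all }a\in\mathbb R^m.\tag{1}$$
Since $\|a\|^2/m\le\max_ja_j^2\le\|a\|^2$, we get
$$\delta(\mathcal D)^2/m\ \le\ \lambda_{\min}(K)\ \le\ \delta(\mathcal D)^2.\tag{2}$$

### B. The gap

**Definition 1 (Gap).** The gap of a dictionary is $\operatorname{gap}(\mathcal D)=\delta(\mathcal D)^2/\lambda_{\min}(K)$. We denote by $\Gamma(m,d,\delta)$ its supremum over the $\delta$-approximate Gaussian dictionaries with at most $m$ samples in $\mathbb R^d$.

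The lower bound in [1, Theorem 3] would mean that every gap equals one. However, two atoms with correlation $\rho\in(0,1)$ have $\delta(\mathcal D)^2=1-\rho^2$ and $\lambda_{\min}=1-\rho$, so their gap is $1+\rho$. The proof in [1] substitutes a vector of signs into an expression for the residual that holds only at the optimal coefficients.

The Cartesian product of two sets of samples has the Kronecker product as its Gram matrix. Thus dimensions add, while sizes, measures and gaps multiply. Products of pairs give only a slowly growing gap. Indeed, if a product of $r$ pairs is $\delta$-approximate, then $\sum_i\rho_i^2\le2\ln(1/\delta)$. Its gap is therefore at most $\exp\sqrt{2r\ln(1/\delta)}$, while $m=2^r$.

### Notation

For $t>0$, let $K_t=[\kappa(x_i,x_j)^t]$. This is the Gram matrix of the same samples after dividing the bandwidth by $\sqrt t$. The measure $\delta(\mathcal D)$ always refers to $K=K_1$. Since $K_{t+u}$ is the entrywise product of $K_t$ and $K_u$, the Schur product theorem shows that $\lambda_{\min}(K_t)$ is nondecreasing in $t$. We write $L=\ln(1/\delta)$.

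## III. Dictionaries from algebraic curves

Our samples are the words of an algebraic-geometry code. The eigenvalues of $K$ are then normalized probabilities of the cosets of the dual code under random noise, as in the literature on code smoothing [9]. We need almost all of them to be close to one, and at least one to be very small.

The small eigenvalue comes from a coset with no word of low weight. Such cosets are classical in the study of covering radii and deep holes [10], [11]. The other eigenvalues are controlled by using curves with many rational points, the resource with which Tsfasman, Vlăduţ and Zink [12] surpassed the Gilbert–Varshamov bound.

### A. The construction

We first recall the facts that we use. Curves are smooth, projective and geometrically irreducible, and $\mathcal L(A)$ is the Riemann–Roch space of a divisor $A$.

**Theorem 2 (Riemann–Roch [13, Chapter 1]; Garcia–Stichtenoth [14]).**

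1. On a curve of genus $g$ over $\mathbb F_q$, the dimension of $\mathcal L(A)$ is zero if $\deg A<0$, and at most $\deg A+1$ otherwise. It equals $\deg A+1-g$ if $\deg A\ge2g-1$.
2. If $\ell$ is a prime power and $q=\ell^2$, then for every $i\ge1$ there is a curve over $\mathbb F_q$ of genus at most $\ell^i$ with at least $(\ell-1)\ell^i$ rational points.

Take a curve of genus $g$ with distinct rational points $P_0,P_1,\dots,P_n$. Choose an integer $k$ with $\max\{1,2g\}\le k<n$, and a number $p\in(0,1)$. Let
$$V=\mathcal L(kP_0),\qquad m=|V|=q^{k+1-g}.$$
For $S\subseteq\{1,\dots,n\}$, the functions in $V$ that vanish at $P_i$ for all $i\in S$ form the subspace
$$V_S=\mathcal L\Big(kP_0-\sum_{i\in S}P_i\Big).$$
This subspace is zero when $|S|>k$. Hence a nonzero $f\in V$ vanishes at no more than $k$ of the points $P_1,\dots,P_n$.

Let $h=\sqrt{-\ln(1-p)}$. To each $f\in V$ we associate a sample $x_f\in\{0,h\}^{nq}$, whose coordinates are indexed by $(i,z)\in\{1,\dots,n\}\times\mathbb F_q$. The coordinate $(i,z)$ equals $h$ exactly when $f(P_i)=z$. These $m$ samples are distinct, and they define our dictionary $\mathcal D$.

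If $f$ and $f'$ differ at $w$ of the $n$ points, then $\kappa(x_f,x_{f'})=(1-p)^w$. Let $S$ be the random set that contains each index independently with probability $p$. Then
$$K(f,f')=\Pr(f-f'\in V_S).$$
Consequently, the characters $\chi$ of the additive group $V$ form an eigenbasis of $K$, with eigenvalues
$$\lambda_\chi=\sum_{f\in V}\Pr(f\in V_S)\,\chi(f)=\mathbb E\big[\,|V_S|\;\mathbf 1\{\chi=1\text{ on }V_S\}\big].\tag{3}$$
The same formulas hold for $K_t$, with $p$ replaced by $p_t=1-(1-p)^t$.

### B. Bounds on the eigenvalues and on the measure

Let $B_t$ be a binomial variable with parameters $(n,p_t)$, and write $B=B_1$.

**Theorem 3 (Spectrum and measure).** For every $t>0$ and every integer $1\le s\le k$, the above dictionary satisfies
$$\lambda_{\min}(K_t)\le q^g\Pr(B_t>k-2g),\qquad\lambda_{\max}(K)\ge m(1-p)^n,\tag{4}$$
$$1-\delta(\mathcal D)^2\ \le\ \Pr(B<s)+\frac{q^{k+1-s}(k/n)^s}{\Pr(B>k)}.\tag{5}$$

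*Proof.* By Theorem 2, $W=\mathcal L((k-1)P_0)$ is a hyperplane of $V$. Let $\chi$ be a nontrivial character of $V$ that is trivial on $W$.

If $|S|\le k-2g$, Theorem 2 shows that $V_S\cap W=\mathcal L((k-1)P_0-\sum_{i\in S}P_i)$ has codimension one in $V_S$. Then $V_S+W=V$, so $\chi$ is nontrivial on $V_S$, and $S$ does not contribute to (3).

If $|S|>k-2g$, then $S$ contains a set $S'$ of size $k-2g+1$, and $|V_S|\le|V_{S'}|=q^g$. This proves the first bound in (4). The second follows by taking the trivial character and keeping only $S=\emptyset$.

To prove (5), we condition on $|S|\ge s$. Put
$$H(f)=\Pr\big(f\in V_S\ \big|\ |S|\ge s\big),\qquad\mu_\chi=\sum_fH(f)\chi(f).$$
The number $\mu_\chi$ is the conditional expectation of the nonnegative variable in (3). That variable equals one when $|S|>k$. Hence
$$\lambda_\chi\ge\Pr(B\ge s)\,\mu_\chi,\qquad\mu_\chi\ge\Pr(B>k).\tag{6}$$

Given $|S|=j$, the set $S$ is uniform, so it lies in a prescribed set of at most $k$ indices with probability at most $(k/n)^j$. Thus $H(f)\le(k/n)^s$ for $f\neq0$. Moreover, Theorem 2 gives
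$$\sum_fH(f)=\mathbb E\big[\,|V_S|\ \big|\ |S|\ge s\big]\le q^{k+1-s}.$$
The average of $\mu_\chi$ over the characters is $H(0)=1$. Parseval's identity now yields
$$\frac1m\sum_\chi(\mu_\chi-1)^2=\sum_{f\ne0}H(f)^2\le v,\qquad v:=q^{k+1-s}(k/n)^s.$$
Averaging the identity $1/\mu=2-\mu+(\mu-1)^2/\mu$ and using (6), we obtain
$$\frac1m\sum_\chi\frac1{\mu_\chi}\le1+\frac{v}{\Pr(B>k)}.$$
Characters have modulus one, so every diagonal entry of $K^{-1}$ equals $m^{-1}\sum_\chi\lambda_\chi^{-1}$. Therefore
$$\delta(\mathcal D)^2\ge\frac{\Pr(B\ge s)}{1+v/\Pr(B>k)}\ge\Pr(B\ge s)-\frac v{\Pr(B>k)}.\qquad\blacksquare$$

When $n/k$ is large, (5) is useful for $s$ well below $k$. The mean of $B$ can then be placed between $s$ and $k-2g$, as follows.

**Theorem 4 (Choice of the parameters).** Let $1\le t<2$ and $t-1<\theta<1$. There exist $\beta\in(\frac12,1)$, $c_1\in(0,\frac14]$, $q_0$ and $k_0$, depending only on $t$ and $\theta$, with the following property. If
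$$q\ge q_0,\qquad k\ge k_0,\qquad n\ge q^\theta k,\qquad g\ln q\le c_1k,$$
then the construction with $p=\beta k/n$ satisfies
$$1-\delta(\mathcal D)^2\le e^{-c_1k},\qquad\lambda_{\min}(K_t)\le e^{-c_1k},\qquad\lambda_{\max}(K)\ge me^{-2k}.$$

*Proof.* Choose $1/(1+\theta)<\alpha<\beta<1/t$, and let $s=\lceil\alpha k\rceil$. We have $\mathbb EB=\beta k$. Since $p_t\le tp$, we also have $\mathbb EB_t\le t\beta k$. Chernoff's bounds give $c_2\in(0,1]$, depending only on $\alpha,\beta,t$, such that
$$\Pr(B<s)\le e^{-c_2k},\qquad\Pr\big(B_t>\tfrac{1+t\beta}2\,k\big)\le e^{-c_2k}.$$
Set $c_1=\min\{c_2/2,\,(1-t\beta)/4\}$, and take $q_0\ge3$ with $q_0^\theta\ge2$. Then $n\ge2k$ and $g\le c_1k$, so $k-2g\ge(1+t\beta)k/2$. The construction therefore applies, and (4) gives
$$\lambda_{\min}(K_t)\le e^{c_1k-c_2k}\le e^{-c_1k}.$$

Since $p\le\frac12$, we have $(1-p)^n\ge e^{-2pn}\ge e^{-2k}$, which gives the bound on $\lambda_{\max}$. It also gives
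$$\Pr(B>k)\ge\binom n{k+1}p^{k+1}(1-p)^n\ge\Big(\frac{\beta k}{k+1}\Big)^{k+1}e^{-2k}\ge4^{-k-1}e^{-2k}\ge e^{-5k}.$$
Let $\eta=\alpha(1+\theta)-1>0$. The numerator in (5) is at most $q^{1-\eta k}$. This is at most $e^{-6k}$ once $k\ge2/\eta$ and $q\ge e^{12/\eta}$. Hence
$$1-\delta(\mathcal D)^2\le e^{-c_2k}+e^{-k}\le2e^{-2c_1k},$$
which is at most $e^{-c_1k}$ for large $k$. $\blacksquare$

### C. Nearly orthogonal and nearly singular dictionaries

Since $\ln m$ is of order $k\ln q$, these bounds are polynomial in $m$ provided that $q$ stays fixed as $k$ grows. Curves of growing genus make this possible.

**Theorem 5 (Polynomial gap).** Fix $1\le t<3/2$. There exist constants $c,h>0$ and $C\ge1$, and Gaussian dictionaries $\mathcal D_i$ with $m_i\to\infty$ samples in $\{0,h\}^{d_i}$, such that
$$\delta(\mathcal D_i)^2\ge1-m_i^{-c},\qquad\lambda_{\min}(K)\le\lambda_{\min}(K_t)\le m_i^{-c},\qquad\lambda_{\max}(K)\ge\sqrt{m_i}.$$
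Moreover, $d_i\le C\ln m_i$ and $\ln m_{i+1}\le C\ln m_i$.

*Proof.* Choose $t-1<\theta<1/2$, and take the constants of Theorem 4. For $q=\ell^2$, put $A=\lceil(\ln q)/c_1\rceil$. Since $\theta<1/2$, we can fix a prime power $\ell$ so large that $q\ge\max\{q_0,e^8\}$ and $(\ell-2)/A\ge q^\theta$.

On the $i$-th curve of Theorem 2, take
$$n=(\ell-2)\ell^i,\qquad k=A\ell^i.$$
The hypotheses of Theorem 4 hold for all large $i$, and we discard the other indices. The value of $p$, and hence of $h$, does not depend on $i$. Since $g\le k/4$,
$$\tfrac12k\ln q\le\ln m_i\le2k\ln q.$$
It follows that $e^{-c_1k}\le m_i^{-c}$ with $c=c_1/(2\ln q)$, and that $e^{-2k}\ge m_i^{-1/2}$. The last two claims hold because $d_i=qn$ and $k$ are fixed multiples of $\ell^i$. $\blacksquare$

For these dictionaries, the bounds stated in [1] would make the condition number tend to one, whereas it exceeds $\sqrt m$. Their coherence is at most $(1-\delta(\mathcal D)^2)^{1/2}\le m^{-c/2}$, and their distance measure is at least $\delta(\mathcal D)$. Three of the four measures in [1] thus tend to their values for an orthonormal basis. By (2), the decay of $\lambda_{\min}$ is optimal up to the value of $c$.

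## IV. The worst-case gap

We now show that dimension of order $\ln m$ is necessary in Theorem 5. We then determine the order of $\ln\Gamma$ in all three parameters.

### A. An upper bound independent of the size

We begin by bounding the number of samples that can lie close together.

**Theorem 6 (Local size).** A closed ball of radius $\sqrt u$ in $\mathbb R^d$ contains at most $2e^d\big(3+2(L+u)/d\big)^d$ samples of a $\delta$-approximate Gaussian dictionary.

*Proof.* Center the ball at the origin. Let $K'$ be the Gram matrix of the $N$ samples in it, and put $r=\lceil2u+2L+1\rceil$. Splitting the series
$$\kappa(x,y)=e^{-(\|x\|^2+\|y\|^2)/2}\sum_{j\ge0}\frac{\langle x,y\rangle^j}{j!}$$
after $j=r$ gives $K'=Q+T$. Both terms are positive semidefinite, and $\operatorname{rank}Q\le\binom{r+d}d$.

The entry $T_{ii}$ is the probability that a Poisson variable $Z$ of mean $\|x_i\|^2\le u$ exceeds $r$. Markov's inequality applied to $e^Z$ gives
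$$T_{ii}\le e^{(e-1)u-r-1}\le e^{-2}\delta^2<\delta^2/4.$$

Suppose that $N\ge2\binom{r+d}d$. Then $\ker Q$ has an orthonormal basis $v_1,\dots,v_J$ with $J\ge N/2$. Applying the Cauchy–Schwarz inequality twice, we get
$$\operatorname{tr}(K')^{-1}\ge\sum_{j=1}^J\frac1{v_j^\top K'v_j}\ge\frac{J^2}{\operatorname{tr}T}>\frac N{\delta^2}.$$
This is impossible, since every diagonal entry of $(K')^{-1}$ is at most $\delta^{-2}$. Hence $N<2\binom{r+d}d\le2e^d(1+r/d)^d$, and $r\le2u+2L+2$ completes the proof. $\blacksquare$

**Theorem 7 (Upper bound on the gap).** There is an absolute constant $C_0$ such that, for all $m$, $d$ and $0<\delta<1$,
$$\Gamma(m,d,\delta)\le\big(C_0(1+L/d)\big)^d.$$

*Proof.* The bound increases with $L$, so we may take $\delta=\delta(\mathcal D)$. Put
$$\Lambda=1+L/d,\qquad M=(20\Lambda)^d,\qquad\tau=\frac1{2\Lambda},\qquad\varepsilon=\frac\tau{2-\tau}.$$
By Theorem 6, a ball of squared radius $2d\Lambda$ contains at most $2(7e\Lambda)^d\le2M$ samples. A ball of squared radius $u$ contains at most $2(4e\Lambda)^d(1+\frac u{2d})^d\le2Me^{u/2}$ samples. Bounding the largest eigenvalue by the largest row sum, we get
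$$\lambda_{\max}(K_2)\le\max_i\sum_je^{-\|x_i-x_j\|^2}\le\int_0^\infty2Me^{u/2}e^{-u}\,du=4M.\tag{7}$$

Let $a$ be a unit eigenvector of $K$ for $\lambda=\lambda_{\min}(K)$. We bound $a^\top K_{1+\varepsilon}a$ from both sides.

*Lower bound.* The windows $w_y(x)=(2\varepsilon/\pi)^{d/4}e^{-\varepsilon\|x-y\|^2}$ satisfy $\int w_y(x)w_y(x')\,dy=\kappa(x,x')^\varepsilon$. Applying (1) to the vectors $(a_jw_y(x_j))_j$ and integrating over $y$ gives
$$a^\top K_{1+\varepsilon}a\ge\delta^2\int\max_j\,a_j^2w_y(x_j)^2\,dy\ge\frac{\delta^2}{2M}\sum_ja_j^2\int_{\|y-x_j\|^2\le2d\Lambda}w_y(x_j)^2\,dy.$$
As a function of $y$, $w_y(x_j)^2$ is a probability density under which $\|y-x_j\|^2$ has mean $d/(4\varepsilon)\le d\Lambda$. By Markov's inequality, each integral on the right is at least $\frac12$. Thus
$$a^\top K_{1+\varepsilon}a\ge\frac{\delta^2}{4M}.\tag{8}$$

*Upper bound.* We compare bandwidths by Hölder's inequality in the Fourier domain, as is done in [7] for kernels of different smoothness. Let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$, so that
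$$a^\top K_ta=\int\Big|\sum_ja_je^{\mathrm i\langle\omega,x_j\rangle}\Big|^2\gamma_t(\omega)\,d\omega.$$
Since $1/(1+\varepsilon)=(1-\tau)+\tau/2$, we have $\gamma_{1+\varepsilon}\le2^{\tau d/2}\gamma_1^{1-\tau}\gamma_2^\tau$ pointwise. Hölder's inequality and (7) give
$$a^\top K_{1+\varepsilon}a\le\lambda^{1-\tau}\big(2^{d/2}\,4M\big)^\tau.\tag{9}$$

Substituting $\lambda=\delta^2/\operatorname{gap}(\mathcal D)$ and combining (8) with (9), we obtain
$$\Big(\frac{\operatorname{gap}(\mathcal D)}{4M}\Big)^{1-\tau}\le\big(16\cdot2^{d/2}M^2\delta^{-2}\big)^\tau.$$
Now $\tau/(1-\tau)\le1/\Lambda$, $L=d(\Lambda-1)$ and $\ln\Lambda\le\Lambda-1$. Therefore
$$\ln\frac{\operatorname{gap}(\mathcal D)}{4M}\le\frac d\Lambda\Big(\ln16+\tfrac12\ln2+2\ln20+4(\Lambda-1)\Big)\le10d.$$
The theorem follows with $C_0=80e^{10}$. $\blacksquare$

### B. Matching lower bounds

When $L$ is large compared with $d$, grids attain the bound of Theorem 7, up to the value of $C_0$. The following one-dimensional estimate is proved in the Appendix.

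**Theorem 8 (Grids).** For every $b\ge1$, there is a Gaussian dictionary of at most $12b^2$ equispaced samples in $\mathbb R$ with $\delta(\mathcal D)^2\ge e^{-5b}$ and $\operatorname{gap}(\mathcal D)\ge b/4$.

Take the $d$-fold product with $b=2L/(5d)$. For $L\ge5d/2$ and $m\ge(2L^2/d^2)^d$, this gives
$$\Big(\frac L{10d}\Big)^d\le\Gamma(m,d,\delta)\le\Big(C_0\Big(1+\frac Ld\Big)\Big)^d.$$
In fixed dimension, the worst gap is therefore of exact order $\ln^d(1/\delta)$. The left-hand side gives no information when $L\le10d$, which is the range where Theorem 5 is needed. Together, the two constructions cover all the parameters.

**Theorem 9 (Order of the worst-case gap).** There are absolute constants $c',C'>0$ such that, for all $m\ge2$, $d\ge1$ and $0<\delta\le\frac12$,
$$c'\,\Phi\le\ln\Gamma(m,d,\delta)\le C'\,\Phi,\qquad\Phi=\min\Big\{\ln m,\ d\ln\Big(2+\frac{\ln(1/\delta)}d\Big)\Big\}.$$

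*Proof.* The upper bound follows from (2) and Theorem 7.

For the lower bound, two atoms with correlation $\sqrt3/2$ have measure $\frac12$ and gap $1+\sqrt3/2$. We may therefore assume that $\Phi$, and hence $m$, exceeds a large absolute constant. Two cases arise.

*Case 1: $L\ge100d$.* Put
$$b=\min\Big\{\frac{2L}{5d},\sqrt{\frac m{12}}\Big\}\ge40,\qquad N=12b^2\le m,\qquad d'=\min\Big\{d,\Big\lfloor\frac{\ln m}{\ln N}\Big\rfloor\Big\}.$$
The product of $d'$ grids from Theorem 8 has at most $m$ atoms, and its squared measure is at least $e^{-5bd'}\ge\delta^2$. Its gap is at least $(b/4)^{d'}\ge N^{d'/5}$.

If $d'=\lfloor\ln m/\ln N\rfloor$, then $N^{d'}\ge\sqrt m$. Otherwise $d'=d$ and $N<m$, so that $b=2L/(5d)$ and $N\ge2+L/d$. Either way, the logarithm of the gap is at least $\Phi/10$.

*Case 2: $L<100d$.* Here $r=\min\{\ln m,d\}\ge\Phi/5$. Apply Theorem 5 with $t=1$, and take the last index $i$ such that $C\ln m_i\le r$. Then $m_i\le m$, $d_i\le d$ and $\ln m_i\ge r/C^2$. Since $r$ is large, $\delta(\mathcal D_i)^2\ge\frac12$. The dictionary is therefore $\delta$-approximate, and the logarithm of its gap is at least $cr/C^2-\ln2\ge c\,\Phi/(10C^2)$. $\blacksquare$

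## V. Connecting the measure and the spectrum at two bandwidths

A natural remedy is to measure the dictionary at one bandwidth and to use it at a smaller one. The next theorem gives the exact reduction required.

Its first part is a consequence of Ando's inequality for the logarithm of a Hadamard product [15], and we include a direct proof. It parallels the fact that a symmetric random walk mixes in separation within twice its mixing time in total variation [16]. Our contribution is that neither the factor nor the exponent can be improved.

**Theorem 10 (The threshold $\sqrt2$).**

1. If $t\ge2$, every $\delta$-approximate Gaussian dictionary satisfies $\lambda_{\min}(K_t)\ge\delta^4$.
2. If $1\le t<2$, there exist $c>0$ and Gaussian dictionaries of arbitrarily large size $m$ for which both $1-\delta(\mathcal D)^2$ and $\lambda_{\min}(K_t)$ are at most $m^{-c/\ln\ln m}$.
3. If $t\ge2$ and $0<\delta\le\frac12$, some $\delta$-approximate Gaussian dictionary satisfies $\lambda_{\min}(K_t)\le2t^2\delta^4$.

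*Proof.* *Part 1.* By monotonicity, it suffices to take $t=2$. Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $K$. For a unit vector $a$, put $A=\operatorname{diag}(a)$ and $w_{ij}=(u_i^\top Au_j)^2$. These weights are symmetric and sum to one. They satisfy
$$a^\top K_2a=\operatorname{tr}(KAKA)=\sum_{i,j}w_{ij}\lambda_i\lambda_j,\qquad\sum_{i,j}\frac{w_{ij}}{\lambda_i}=\operatorname{tr}(K^{-1}A^2)\le\delta^{-2}.$$
Two applications of Jensen's inequality give
$$\ln(a^\top K_2a)\ge2\sum_{i,j}w_{ij}\ln\lambda_i\ge-2\ln\sum_{i,j}\frac{w_{ij}}{\lambda_i}\ge\ln\delta^4.$$

*Part 2.* Choose $t-1<\theta<1$. Apply Theorem 4 to the projective line over a large prime field, with $g=0$, $n=q$ and $k=\lfloor q^{1-\theta}\rfloor$. Here $\ln m=(k+1)\ln q$ and $\ln\ln m\ge(1-\theta)\ln q$. Thus $k\ge(1-\theta)\ln m/(2\ln\ln m)$, which proves the claim.

*Part 3.* Use the projective line over a prime field again, with $k=1$, $n=q$ and $1-p=e^{-R/q}$, where $R=2\delta^2$. Then $V$ is the plane of affine functions. Its $q+1$ lines through the origin are the subspaces $V_{\{j\}}$ and the line of constants.

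If $\chi$ is trivial on some $V_{\{j\}}$, then (3) gives
$$\lambda_\chi\ge\Pr(B\ge2)+q\Pr(S=\{j\})=\Pr(B\ge1)=1-e^{-R}.$$
Only $q-1$ of the $q^2$ characters are not of this kind, namely those whose kernel is the line of constants. Their eigenvalue is $\Pr(B\ge2)$, which tends to $1-(1+R)e^{-R}>0$ as $q\to\infty$. Hence
$$\delta(\mathcal D)^{-2}\le(1-e^{-R})^{-1}+o(1).$$
Since $1-e^{-R}>\delta^2$, the dictionary is $\delta$-approximate for large $q$. Finally, (4) and $p_t\le tR/q$ give
$$\lambda_{\min}(K_t)\le\Pr(B_t\ge2)\le\binom q2p_t^2\le2t^2\delta^4.\qquad\blacksquare$$

## VI. Final remarks

For the Gaussian kernel, no threshold $\delta<1$ on the approximation measure yields a lower eigenvalue bound, or a quasi-isometry, that is uniform in both the size and the dimension. Theorem 9 quantifies the loss, and Theorem 10 identifies the change of bandwidth that restores a lower bound.

Two questions remain open. The exponent $c$ in Theorem 5 is small and has not been optimized, while (2) only shows that it cannot exceed one. Also, for $3/2\le t<2$ we obtained the rate $m^{-c/\ln\ln m}$, and we do not know whether a polynomial rate holds in this range.

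## Appendix: Proof of Theorem 8

Take the samples $j/\sqrt b$ for $j=0,\dots,n$, where $n=\lceil\pi^2b^2\rceil$. There are at most $12b^2$ of them. With $F(\omega)=\sum_ja_je^{\mathrm ij\omega}$, periodizing the Fourier transform of the Gaussian gives
$$a^\top Ka=\frac1{2\pi}\int_{-\pi}^{\pi}|F(\pi+u)|^2\varphi(u)\,du,\qquad\varphi(u)=\sqrt{2\pi b}\sum_{l\text{ odd}}e^{-b(\pi l+u)^2/2}.$$
Let $\varphi_0=\sqrt{2\pi b}\,e^{-b\pi^2/2}$. For $|u|\le\pi$ and odd $l$,
$$(\pi-|u|)^2\le\pi^2-\pi|u|,\qquad(\pi l+u)^2\ge\pi^2-2\pi|u|+\pi^2(|l|-1)^2.$$
These inequalities imply
$$\varphi_0\,e^{b\pi|u|/2}\le\varphi(u)\le3\varphi_0\,e^{b\pi|u|}.$$

Each $a_j$ is a Fourier coefficient of $F$, so the Cauchy–Schwarz inequality gives
$$a_j^2\le a^\top Ka\cdot\frac1{2\pi}\int_{-\pi}^\pi\frac{du}{\varphi(u)}\le\frac{2\,a^\top Ka}{\pi^2b\,\varphi_0}.$$
By (1), $\delta(\mathcal D)^2\ge\pi^2b\,\varphi_0/2\ge e^{-5b}$.

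Now take $a_j=(-1)^j\binom nj$. Then
$$\|a\|^2=\binom{2n}n\ge\frac{4^n}{2\sqrt n},\qquad|F(\pi+u)|^2=4^n\cos^{2n}(u/2)\le4^ne^{-nu^2/4}.$$
It follows that
$$\lambda_{\min}(K)\le\frac{3\sqrt n\,\varphi_0}\pi\int_{\mathbb R}e^{b\pi|u|-nu^2/4}\,du\le\frac{12}{\sqrt\pi}\,e^{\pi^2b^2/n}\varphi_0\le19\varphi_0.$$
The gap is therefore at least $\pi^2b/38\ge b/4$. $\blacksquare$
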